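# A Short Proof of the Kernel Mutual Information Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel mutual information (KMI) of Gretton, Herbrich and Smola is an approximate upper bound, near independence, on the Parzen window estimate of the mutual information between two random variables. We give a short proof of this result. Plancherel's theorem and elementary inequalities for the logarithm replace the discretisation, the Gaussian approximation, and the comparison of canonical correlations. The kernels may be any continuous positive definite probability densities, and the estimate is taken on a bounded product region where its marginals are bounded away from zero. The approximation error becomes an explicit factor, which tends to one as the estimate approaches independence uniformly and the region captures its mass. The same Fourier identity gives the known fact that the KMI vanishes exactly at independence, provided the kernels have positive Fourier transforms. Finally, for two real variables, we show that the sample-based normalisation used in practice preserves the bound for Laplace kernels, but can violate it by an arbitrary factor for Gaussian kernels.

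## Chapter 1. Introduction

Independent component analysis recovers unknown sources by transforming their mixtures until the outputs are independent. It therefore needs a *contrast function* that measures dependence and can be computed from a sample. The mutual information is the natural candidate, but it is hard to estimate, and much work has gone into finding substitutes.

One such substitute is the *kernel mutual information* (KMI), proposed by Gretton, Herbrich and Smola [8] along with the *kernel covariance* (KC). Their principal result [8, Section 4.2] is that the KMI approximately bounds the Parzen window estimate of the mutual information from above, near independence. They also show that both contrasts vanish exactly at independence. Following Bach and Jordan [2], they derive the bound by discretising the variables and passing to Gaussian vectors with the same covariances. The shortest earlier proof we know of is in the journal version [9], which improves one stage of this argument and retains the others.

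We show that this passage is unnecessary. The mutual information is controlled by the squared $L_2$ distance between the joint Parzen estimate and the product of its marginals. The KMI controls the squared Hilbert–Schmidt norm of the covariance operator. In the Fourier domain, these two squares are integrals of the same function, weighted respectively by $\hat w^2$ and $\hat w$, where $w$ is the product of the kernels. Since $w$ is a positive definite probability density, $\hat w^2\le\hat w$, and the bound follows.

The ingredients are established ones. The Hilbert–Schmidt norm was introduced as a dependence measure in [6]. Its Fourier form, and its link with Rosenblatt's $L_2$ statistic [11], go back to Feuerverger [5] and Kankainen [10]; see [7, 13]. Pointwise comparison of the KL and $\chi^2$ divergences is treated systematically by Sason and Verdú [12], and quadratic bounds involving the minimum of the reference distribution appear in [4]. Bach [1] bounds the divergence between smoothed distributions by a different kernel quantity. Our contribution is to obtain the KMI bound directly from these ingredients, with an explicit error, and to examine its normalising constants.

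Chapter 2 defines the contrasts and describes their behaviour at independence. Chapter 3 contains the main theorem, which is proved in full in Section 3.2. The rest of that chapter compares it with the earlier derivations and treats the variants considered in [8]. The appendix holds the proofs of supplementary results, none of which is needed for the main theorem.

## Chapter 2. The kernel covariance and kernel mutual information

In this chapter, we express both contrasts through the singular values of one operator. Section 2.1 gives the definitions. Section 2.2 computes the sum of the squared singular values and applies this to independence. The arguments here are standard [6, 7, 13], and are included to keep the paper self-contained.

### 2.1 Definitions

Let $\mathbf P$ be the distribution of a pair $(\mathsf x,\mathsf y)$ in $\mathbb R^{n_x}\times\mathbb R^{n_y}=\mathbb R^d$. It may be a population distribution or the empirical distribution of a sample. We write $z=(x,y)$ and

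$$\theta:=\mathbf P-\mathbf P_{\mathsf x}\otimes\mathbf P_{\mathsf y}.$$

Throughout, the kernels $k$ on $\mathbb R^{n_x}$ and $l$ on $\mathbb R^{n_y}$ are *continuous positive definite functions that are also probability densities*. The Gaussian and Laplace kernels of [8] are examples. Their product $w(z):=k(x)l(y)$ has the same properties.

We use the Fourier transform $\hat\mu(\omega)=\int e^{-\imath\omega^\top z}d\mu(z)$. By Bochner's theorem, a continuous integrable positive definite function is bounded, has a non-negative integrable transform, and is recovered by Fourier inversion. As $w$ is a probability density, it follows that

$$0\le\hat w\le1. \tag{2.1.1}$$

Let $\phi(x)=k(\cdot-x)$ and $\psi(y)=l(\cdot-y)$ be the feature maps into the reproducing kernel Hilbert spaces $\mathcal F$ and $\mathcal G$. The covariance operator from $\mathcal G$ to $\mathcal F$ is

$$C:=\int\phi(x)\otimes\psi(y)\,d\theta(x,y),$$

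so that $\langle f,Cg\rangle=\operatorname{cov}(f(\mathsf x),g(\mathsf y))$. We denote its singular values by $\gamma_1\ge\gamma_2\ge\cdots$.

**Definition 2.1.1 (KC and KMI).** The kernel covariance is $\gamma_1$. The kernel mutual information with normalising constant $b>0$ is

$$\mathcal M_b:=-\frac12\sum_i\log\left(1-\frac{\gamma_i^2}{b}\right),$$

with the convention that $-\log t=+\infty$ for $t\le0$.

### 2.2 Behaviour at independence

**Lemma 2.2.1 (Sum of squared singular values).** *We have*

$$\sum_i\gamma_i^2=(2\pi)^{-d}\int\hat w\,|\hat\theta|^2. \tag{2.2.1}$$

*Proof.* The left hand side is the squared Hilbert–Schmidt norm of $C$. Since $\langle\phi(x)\otimes\psi(y),\phi(x')\otimes\psi(y')\rangle=w(z-z')$, it equals $\iint w(z-z')\,d\theta(z)\,d\theta(z')$. Substitute the inversion formula for $w$ and exchange the integrals. □

**Theorem 2.2.2 (KC, KMI and independence).** *Suppose that $\hat k$ and $\hat l$ are positive almost everywhere, as they are for Gaussian and Laplace kernels. For any $b>0$, each of $\gamma_1$ and $\mathcal M_b$ is zero if and only if $\mathsf x$ and $\mathsf y$ are independent.*

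*Proof.* Each contrast vanishes exactly when all the $\gamma_i$ do. By (2.2.1) and the continuity of $\hat\theta$, this means $\hat\theta=0$, or equivalently $\theta=0$. □

In [8, Theorem 3.2.4], the KC is taken over bounded continuous functions. That case, and the case of function classes uniformly dense among them, follows directly from $\hat\theta(\omega_1,\omega_2)=\int e^{-\imath\omega_1^\top x}e^{-\imath\omega_2^\top y}d\theta$, on taking real and imaginary parts of the two factors.

For more than two variables, the contrasts of [8, Section 4.3] are $\max_j|\lambda_j|$ and $-\frac12\sum_j\log(1+\lambda_j/c)$, where $c>0$. Here the $\lambda_j$ are the eigenvalues of the self-adjoint operator with the pairwise covariance operators off the diagonal and zero blocks on it. Each block is an integral of uniformly bounded rank one operators, so this operator is trace class, and its trace is zero. The second contrast therefore equals

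$$\frac12\sum_j\left[\frac{\lambda_j}{c}-\log\left(1+\frac{\lambda_j}{c}\right)\right],$$

whose terms are positive unless $\lambda_j=0$. Both contrasts thus vanish exactly when all the blocks do. For kernels as in Theorem 2.2.2, this is pairwise independence.

## Chapter 3. An upper bound on the mutual information

In this chapter, we relate the KMI to the mutual information. We specify the Parzen window estimate in Section 3.1 and prove the bound in Section 3.2. Section 3.3 compares the proof with its predecessors. Sections 3.4 and 3.5 deal with finite grids and with constants computed from the sample.

### 3.1 The Parzen window estimate

As in [8], the kernels also serve as Parzen windows. The estimates of the joint density, the marginals, and their product are

$$p:=w*\mathbf P,\qquad p_x:=k*\mathbf P_{\mathsf x},\qquad p_y:=l*\mathbf P_{\mathsf y},\qquad q(x,y):=p_x(x)p_y(y).$$

In particular, $p-q=w*\theta$. Let $\Omega=\mathcal X\times\mathcal Y$ be a product of bounded Borel sets, and define

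$$b:=\inf_\Omega q,\qquad Z:=\int_\Omega p,\qquad \delta:=\sup_\Omega\,\max\{1-p/q,\,0\}. \tag{3.1.1}$$

We assume $b>0$ and $Z>0$. For Gaussian and Laplace kernels, this holds whenever $\Omega$ has positive measure. The *Parzen window estimate of the mutual information*, written $I$, is the mutual information of the probability density $p/Z$ on $\Omega$.

The numbers $Z$ and $\delta$ quantify two approximations made in [8]. First, the windows are treated there as integrating to one over $\mathcal X$ and $\mathcal Y$, which amounts to $Z=1$. Second, "near independence" means that $\epsilon:=p/q-1$ is small, and $\delta\le\sup_\Omega|\epsilon|$. Note that $\delta\le1$ in all cases.

We next check that $\mathcal M_b$ is the contrast of [8]. Let $\mathbf P$ be the empirical distribution of $(x_1,y_1),\ldots,(x_m,y_m)$, let $\mathbf K,\mathbf L$ be the Gram matrices, and let $\mathbf H=\mathbf I-m^{-1}\mathbf 1\mathbf 1^\top$. Then $C=m^{-1}\sum_{i,j}H_{ij}\,\phi(x_i)\otimes\psi(y_j)$. The non-zero $\gamma_i^2$ are therefore the non-zero eigenvalues of $m^{-2}\widetilde{\mathbf K}\widetilde{\mathbf L}$, where $\widetilde{\mathbf K}=\mathbf{HKH}$ and $\widetilde{\mathbf L}=\mathbf{HLH}$. Moreover, $b=\nu_x\nu_y/m^2$ with

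$$\nu_x=\inf_{x\in\mathcal X}\sum_ik(x-x_i),\qquad \nu_y=\inf_{y\in\mathcal Y}\sum_il(y-y_i).$$

Hence, whenever it is finite,

$$\mathcal M_b=-\frac12\log\left|\mathbf I-(\nu_x\nu_y)^{-1}\widetilde{\mathbf K}\widetilde{\mathbf L}\right|.$$

This is [8, Definition 4.2.4] in the limit of a fine grid. (The determinant displayed after that definition omits the inverse on $\nu_x\nu_y$; we follow the definition itself.)

### 3.2 The bound and its proof

**Theorem 3.2.1 (The KMI bounds the Parzen window estimate).** *Let $k,l$ be continuous positive definite probability densities, let $\mathbf P$ be any distribution, and suppose $b>0$ and $Z>0$ in (3.1.1). Then*

$$Z\,I\;\le\;\frac{1+\delta}{2b}\sum_i\gamma_i^2\;\le\;(1+\delta)\,\mathcal M_b. \tag{3.2.1}$$

*Proof.* The second inequality is $t\le-\log(1-t)$, applied to each $\gamma_i^2/b$. For the first, we use

$$(1+t)\log(1+t)-t\le\tfrac12(1+\delta)\,t^2\qquad(t\ge-\delta). \tag{3.2.2}$$

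For $t\ge0$, this holds because the left hand side vanishes at zero together with its derivative, and has second derivative at most one. For $t<0$, the inequality $\log(1+t)\le t-t^2/2$ bounds it by $(1-t)t^2/2$.

Set $t=p/q-1$, multiply by $q$, and integrate over $\Omega$. Since $q\ge b$ there,

$$J:=\int_\Omega\left(p\log\frac pq-p+q\right)\le\frac{1+\delta}{2b}\int_{\mathbb R^d}(p-q)^2.$$

The function $p-q=w*\theta$ is bounded and integrable. Plancherel's theorem, (2.1.1) and (2.2.1) give

$$\int_{\mathbb R^d}(p-q)^2=(2\pi)^{-d}\int\hat w^2|\hat\theta|^2\le(2\pi)^{-d}\int\hat w\,|\hat\theta|^2=\sum_i\gamma_i^2.$$

If $Z=1$, then $J=I$ and the proof is complete.

To allow for mass outside $\Omega$, let $r(x,y):=Z^{-1}\int_{\mathcal Y}p(x,y')\,dy'\int_{\mathcal X}p(x',y)\,dx'$, so that $ZI=\int_\Omega p\log(p/r)$. On $\Omega$, the functions $r$ and $p$ have the same marginals, and $\log(r/q)$ is a function of $x$ plus a function of $y$. Therefore

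$$J-ZI=\int_\Omega\left(p\log\frac rq-p+q\right)=\int_\Omega\left(r\log\frac rq-r+q\right)\ge0,$$

because the last integrand is non-negative. □

The final step is the familiar decomposition of the KL divergence from a product density [3], applied to unnormalised densities.

### 3.3 Comparison with the earlier derivations

With the normalisation $Z=1$ of [8], the theorem reads $I\le(1+\delta)\mathcal M_b$, and $\delta\to0$ near independence. This is the approximate upper bound of [8], with the same kernels and constants. Theorem 3.2.1 also applies to random vectors, and gives $ZI\le2\mathcal M_b$ at any distance from independence. Some error factor is unavoidable: Appendix A.1 exhibits samples with $\sup_\Omega|\epsilon|$ and $1-Z$ arbitrarily small for which $ZI>\mathcal M_b$.

The derivations in [8, 9] have five stages:

1. discretise both variables;
2. replace the cell indicators by Gaussian vectors, and evaluate a ratio of singular determinants;
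3. match the discrete and Gaussian mutual informations by two Taylor expansions;
4. bound each canonical correlation of the Gaussian vectors;
5. remove the dependence on the grid.

Stage 4 uses a projection argument in [8], and a singular value inequality for matrix products in [9]. In our proof, (3.2.2) takes the place of the first Taylor expansion, and Plancherel's theorem and $t\le-\log(1-t)$ take the place of everything else. No individual canonical correlation has to be estimated, since only the sum (2.2.1) matters.

The version in [9] distinguishes the windows from the kernels, and takes each kernel to be the autocorrelation of its window. Our proof covers this too, for windows that are bounded probability densities. If $v$ is the product window, then $p-q=v*\theta$ and $|\hat v|^2=\hat w$. The Plancherel step becomes an equality, and the rest is unchanged.

### 3.4 The Gaussian approximation on a finite grid

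Although we no longer need it, the Gaussian quantity of [8] also obeys the bound. We verify this so that the intermediate inequality of [8] is covered as well, using the singular value method of [9].

Let $\mathcal X,\mathcal Y$ be intervals, divided into cells $U_i,V_j$ of lengths $\Delta_x,\Delta_y$, with grid points $u_i\in U_i$ and $v_j\in V_j$. Given discretisations $p_{ij},q_{ij}$ of $p,q$, let $\rho_1\ge\rho_2\ge\cdots$ be the singular values of the matrix $R_{ij}=(p_{ij}-q_{ij})/\sqrt{q_{ij}}$. The quantity in [8, (4.2.6)] is $I_G:=-\frac12\sum_i\log(1-\rho_i^2)$.

**Theorem 3.4.1 (Bound on the Gaussian approximation).** *Under the assumptions of Theorem 3.2.1, the following hold.*

*(a) If $p_{ij},q_{ij}$ are the integrals of $p,q$ over $U_i\times V_j$, then $I_G\le\mathcal M_b$.*

*(b) If $p_{ij},q_{ij}$ are $\Delta_x\Delta_y$ times the values of $p,q$ at $(u_i,v_j)$, then $I_G\le\mathcal M_{b'}$, where*

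$$b'=\frac{\min_{i,j}q(u_i,v_j)}{s_xs_y},\qquad s_x=\max_i\Delta_x\sum_jk(u_i-u_j),\qquad s_y=\max_i\Delta_y\sum_jl(v_i-v_j).$$

The Riemann sums $s_x,s_y$ are those set to one in [8, (4.2.5)].

*Proof.* Since $(p-q)(x,y)=\langle\phi(x),C\psi(y)\rangle$, we have $R=ACB^*$, where

$$(Af)_i=\Big(\int_{U_i}p_x\Big)^{-1/2}\int_{U_i}f\quad\text{in (a)},\qquad (Af)_i=\Big(\frac{\Delta_x}{p_x(u_i)}\Big)^{1/2}f(u_i)\quad\text{in (b)},$$

and $B$ is defined likewise. The $i$th singular value is the distance to the operators of rank less than $i$, so $\rho_i\le\|A\|\,\|B\|\,\gamma_i$. It remains to bound the norms.

In (a), take $f=k*\mu$ with $\mu$ finitely supported; these functions are dense in $\mathcal F$. The Cauchy–Schwarz inequality gives $\|Af\|^2\le\int_{\mathcal X}f^2/p_x$. As before, $\hat k^2\le\hat k$ gives $\int f^2\le\|f\|_{\mathcal F}^2$. Hence $\|A\|^2\le1/\inf_{\mathcal X}p_x$.

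In (b), $AA^*=\Delta_xD^{-1/2}[k(u_i-u_j)]D^{-1/2}$ with $D=\operatorname{diag}(p_x(u_i))$. The norm of a symmetric matrix with non-negative entries is at most its largest row sum, so $\|A\|^2\le s_x/\min_ip_x(u_i)$.

The corresponding bounds on $\|B\|$ complete the proof. □

### 3.5 Constants computed from the sample

In [8, Section 4.2.3], it is proposed to take the minima over the observations only, replacing $b$ by

$$\breve b:=\min_jp_x(x_j)\cdot\min_jp_y(y_j).$$

The first inequality in (3.2.1) gives $ZI\le(1+\delta)(\breve b/b)\mathcal M_{\breve b}$. The replacement is thus justified when $\breve b$ is close to $b$, as is assumed in [9]. Without that assumption, its validity depends on the kernel.

**Theorem 3.5.1 (Sample-based normalisation).** *Let $n_x=n_y=1$ and let $\mathbf P$ be an empirical distribution. Write $I_\infty$ and $\delta_\infty$ for $I$ and $\delta$ computed on the whole plane.*

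*(a) For Laplace kernels, every sample satisfies $I_\infty\le(1+\delta_\infty)\mathcal M_{\breve b}$.*

*(b) For Gaussian kernels and any $N,\eta>0$, there is a sample with $\sup_{\mathbb R^2}|\epsilon|\le\eta$ and $I_\infty>N\mathcal M_{\breve b}>0$. The same sample has $I>N\mathcal M_{\breve b}$ on all sufficiently large squares $[-a,a]^2$.*

The two parts are proved in Appendices A.2 and A.3.

## Chapter 4. Conclusions

The KMI bound holds because a positive definite probability density has a Fourier transform between zero and one. Applying this fact directly to the Parzen estimate removes the need for a grid or a Gaussian approximation, and turns the approximate bound into the inequality (3.2.1). For two real variables and Laplace kernels, the bound also holds with the sample-based constants used in practice. For Gaussian kernels, those constants require a further assumption on the sample.

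Our upper bounds concern two random variables or vectors. For more variables we have shown only the characterisation of pairwise independence, as in [8]. We have not considered the kernel generalised variance of [2].

## Appendix A. Supplementary proofs

We write $e_x$ for the unit point mass at $x$.

### A.1 An error factor is necessary

Take $\Omega=[0,1]^2$ and $k(x)=l(x)=\frac\lambda2e^{-\lambda|x|}$. Let $\pi$ be Lebesgue measure on $[0,1]$ plus $(e_0+e_1)/\lambda$. Direct integration gives $k*\pi=1$ on $[0,1]$. Choose $u$ continuous on $[0,1]$ and zero elsewhere, with $\int u=0$, $\int u^2=1$ and $\int u^3\ne0$. For $c=\lambda/(\lambda+2)$ and small $t>0$, the measure

$$\mathbf P=c^2(\pi\otimes\pi-t\,u\otimes u)$$

is a distribution with marginals $c\pi$. On $\Omega$, we have $q=b=c^2$ and $\epsilon=-t\,(k*u)\otimes(k*u)$, so $|\epsilon|\le t\|u\|_\infty^2$. The operator $C$ has rank one, with $\gamma_1=c^2t\int u\,(k*u)$.

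As $\lambda\to\infty$, bounded convergence gives $Z\to1$ and

$$I\to\int_\Omega(1-t\,u\otimes u)\log(1-t\,u\otimes u)=\frac{t^2}2+\frac{t^3}6\Big(\int u^3\Big)^2+O(t^4),$$

$$\mathcal M_b\to-\frac12\log(1-t^2)=\frac{t^2}2+O(t^4).$$

Thus $ZI>\mathcal M_b$ if we first fix $t$ small and then $\lambda$ large.

Now draw an i.i.d. sample from $\mathbf P$. By the law of large numbers and the equicontinuity of the translates of $w$, the Parzen estimates converge uniformly on $\Omega$ almost surely. The empirical covariance operator likewise converges in Hilbert–Schmidt norm. All the quantities above therefore converge, and the strict inequality holds for large samples. □

### A.2 The Laplace kernel

We prove Theorem 3.5.1(a). Rescaling the variables changes neither side, so we take $k(x)=l(x)=\frac12e^{-|x|}$. Define

$$(\mathbf G_x)_{ij}=\int\frac{k(x-x_i)k(x-x_j)}{p_x(x)}\,dx,$$

and define $\mathbf G_y$ likewise. Since $p-q=m^{-1}\sum_{i,j}H_{ij}k(x-x_i)l(y-y_j)$, inequality (3.2.2) gives

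$$I_\infty\le\frac{1+\delta_\infty}2\int\frac{(p-q)^2}q=\frac{1+\delta_\infty}{2m^2}\operatorname{tr}(\mathbf G_x\mathbf H\mathbf G_y\mathbf H).$$

This trace is monotone in each of the positive semidefinite matrices $\mathbf G_x,\mathbf G_y$, and $m^{-2}\operatorname{tr}(\mathbf{KHLH})=\sum_i\gamma_i^2\le2\breve b\,\mathcal M_{\breve b}$. By symmetry, it suffices to show $\beta\mathbf G_x\preceq\mathbf K$, where $\beta=\min_jp_x(x_j)$.

Let $f=\sum_ic_ik(\cdot-x_i)$. Then $f-f''=\sum_ic_ie_{x_i}$, and integration by parts gives $\mathbf c^\top\mathbf K\mathbf c=\int(f^2+f'^2)$. We must therefore prove

$$\beta\int\frac{f^2}{p_x}\le\int(f^2+f'^2). \tag{A.2.1}$$

We do so on each of the intervals into which the observations divide the line.

On an unbounded interval, let $t$ be the distance from its endpoint. Then $f=\alpha e^{-t}$ and $p_x\ge\beta e^{-t}$. The left hand side of (A.2.1) is at most $\alpha^2$, which equals the right hand side.

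A bounded interval may be translated to $[-a,a]$. There $f=\alpha_1\cosh t+\alpha_2\sinh t$, and

$$p_x(t)=\frac{p_x(a)\sinh(a+t)+p_x(-a)\sinh(a-t)}{\sinh2a}\ge\beta\,\frac{\cosh t}{\cosh a}.$$

Odd terms integrate to zero and $\sinh^2t\le\cosh^2t$, so

$$\beta\int_{-a}^a\frac{f^2}{p_x}\le(\alpha_1^2+\alpha_2^2)\cosh a\int_{-a}^a\cosh t\,dt=(\alpha_1^2+\alpha_2^2)\sinh2a=\int_{-a}^a(f^2+f'^2).\qquad\square$$

### A.3 The Gaussian kernel

We prove Theorem 3.5.1(b). After rescaling, $k=l$ is the standard normal density. Let $H_n=(-1)^nk^{(n)}/k$ be the Hermite polynomials. They are monic, have integer coefficients and the parity of $n$, and satisfy $\int H_n^2k=n!$. For odd $n$, we may therefore write $x^nk(x)=T(d/dx)k(x)$, where $T$ is an odd polynomial of degree $n$ with integer coefficients. Taking Fourier transforms gives $|T(\imath\omega)|=|H_n(\omega)|$.

For rational $h>0$, let $\mu=T\big((e_{-h}-e_h)/(2h)\big)$, where powers are convolution powers. This signed measure has total mass zero and rational weights on $S=\{-nh,\ldots,-h,0,h,\ldots,nh\}$. Let $\pi$ be the uniform distribution on $S$, and set

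$$\beta=\min_S k*\pi,\qquad A_h=\int\frac{(k*\mu)^2}{k*\pi},\qquad B_h=\frac1\beta\iint k(x-x')\,d\mu(x)\,d\mu(x').$$

As $h\to0$, we have $k*\mu\to x^nk$ and $k*\pi\to k$ pointwise, while $\beta\to k(0)$. Fatou's lemma and dominated convergence give, respectively,

$$\liminf_{h\to0}A_h\ge\int x^{2n}k(x)\,dx=(2n-1)!!,$$

$$B_h=\frac{k(0)}\beta\int H_n\!\left(\frac{\sin h\omega}h\right)^2k(\omega)\,d\omega\to n!.$$

Since $(2n-1)!!/n!\ge(3/2)^{n-1}$, we can fix $n$ and $h$ with $B_h>0$ and $(A_h/B_h)^2>N$.

For small rational $t>0$, the measure $\mathbf P=\pi\otimes\pi+t\,\mu\otimes\mu$ has positive rational weights summing to one. It is thus the empirical distribution of a sample with repeated points, and its marginals are $\pi$. As $|\mu|$ is at most a constant multiple of $\pi$, we have $\sup_{\mathbb R^2}|\epsilon|=O(t)$. Moreover, $\breve b=\beta^2$, and $C$ has rank one with $\gamma_1=t\beta B_h$. Consequently,

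$$I_\infty=\tfrac12t^2A_h^2\,(1+O(t)),\qquad \mathcal M_{\breve b}=-\tfrac12\log(1-t^2B_h^2).$$

Their ratio tends to $(A_h/B_h)^2>N$, so any sufficiently small rational $t$ gives the required sample.

Finally, take $t$ small enough that $|\epsilon|\le1/2$, and let $\Omega=[-a,a]^2$. The ratio $p/r$ from Section 3.2 is then bounded above and away from zero uniformly in $a$, and tends pointwise to $p/q$. Dominated convergence gives $I\to I_\infty$ as $a\to\infty$. □
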